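\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Pn}{\widehat{\mathbf{P}}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Dn}{\widehat{\mathbf{D}}}
\newcommand{\Sn}{\widehat{\Sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

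\title{Persistence of the Lasso with heavier tails\\[4pt]
\large Exact rates under self-normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares over an $\ell_1$ ball whose weights are the empirical $L^r$ norms of the covariates. For $r=3$, Oliveira and Thompson bounded the excess risk of this estimator assuming nine moments for the covariates, six for the noise, and a small-ball condition. We prove a sharper bound for every $r\ge2$, with $q>r$ moments for the covariates and $s$ moments for the noise, where $1/q+1/s<1/2$. The small-ball condition is optional. For $q\ge2r$ and high dimension, we give lower bounds that match up to constants, both with and without that condition. One consequence is that the estimator with $r=3$ attains the Gaussian minimax rate of convex aggregation, including its logarithm, with six moments for the covariates, five for the response, and no other assumption on the design. By contrast, the usual normalization $r=2$ loses a power of the sample size for any finite number of moments.
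\end{abstract}

\section{Introduction}

A basic stochastic program in Statistics is that of finding the best linear predictor with a given $\ell_1$ budget. Let $(\bx,y)\in\re^d\times\re$ have law $\Pp$. Given $R>0$ and $r\ge2$, consider
\begin{equation}\label{eq:ideal}
\min_{x\in\re^d}\ f(x):=\Pp\,(y-\ip{x}{\bx})^2\qquad\text{s.t.}\quad\|\D x\|_1\le R,
\end{equation}
where $\D$ is diagonal with entries $w_j:=(\Pp|\bx[j]|^r)^{1/r}$.

\paragraph{The self-normalized Lasso.} Replacing $\Pp$ by the empirical measure $\Pn$ of $N$ i.i.d.\ observations gives
\begin{equation}\label{eq:saa}
\min_{x\in\re^d}\ \Pn\,(y-\ip{x}{\bx})^2\qquad\text{s.t.}\quad\|\Dn x\|_1\le R,
\end{equation}
where $\Dn$ has diagonal entries $\hw_j:=(\Pn|\bx[j]|^r)^{1/r}$. For $r=2$ this is Tibshirani's Lasso \cite{Tib} with normalized columns. Two questions arise for a solution $\hx$ of \eqref{eq:saa}:
\begin{enumerate}
\item By how much can $f(\hx)$ exceed the value of \eqref{eq:ideal} when the data have few moments?
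\item When is this excess as small as it is for Gaussian data?
\end{enumerate}

These are quantitative forms of the \emph{persistence} problem of Greenshtein and Ritov \cite{GR}. Bartlett, Mendelson and Neeman \cite{BMN} treated subexponential covariates, up to logarithmic factors. The closest work to ours is that of Oliveira and Thompson \cite[Theorem 3]{OT}, who take $r=3$. They assume that the $L^q$ and $L^3$ norms of each covariate are comparable for some $q\ge9$, and that all linear forms in $\bx$ satisfy a small-ball condition. For $\delta\ge N^{1-q/6}$ and $N\gtrsim\ln(d/\delta)$, they show that with probability at least $1-\delta$,
\begin{equation}\label{eq:OT}
f(\hx)-f(x_*)\le C\left\{[(\Pp+\Pn)\epsilon^6]^{1/6}R\sqrt{\frac{\ln(d/\delta)}{N}}+R^2\,\frac{\ln(d/\delta)}{N}\right\}.
\end{equation}
Here $x_*$ solves \eqref{eq:ideal} with a slightly larger radius and $\epsilon:=y-\ip{x_*}{\bx}$.

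\subsection{Our contribution}

Suppose the covariates have $q>r$ moments and $\|\epsilon\|_{L^s}\le\sigma$, where $1/q+1/s<1/2$. Theorem \ref{thm:upper} bounds the excess risk in this whole range, with or without a small-ball condition, and it implies \eqref{eq:OT}. Theorem \ref{thm:lower} gives lower bounds.

To summarize them, fix the confidence level and write $\theta\asymp(\ln d)/N$ and $\omega=\theta/\ln(1/\theta)$. If $q\ge2r$ and $N^{4q+12}\le d\le e^{cN}$, the worst-case excess risk of \eqref{eq:saa} is, up to constants,
\begin{equation}\label{eq:rate}
\sigma R\sqrt\theta+\min\left\{\sigma R\,\omega^{1-\frac1r-\frac1s},\ \sigma^{\frac{s}{s-1}}\big(R\,\omega^{1-\frac1r}\big)^{\frac{s-2}{s-1}}\right\}+
\begin{cases}R^2\theta&\text{with small ball,}\\ R^2\omega^{(1-\frac1r)\frac{q-2}{q-1}}&\text{without,}\end{cases}
\end{equation}
as long as this quantity is at most $R^2$. Thus \eqref{eq:OT} has the right order in very high dimension, but some of its hypotheses can be removed. For instance, under the moment assumptions of \cite{OT}, the small-ball condition is unnecessary when $R\le\sigma\theta^{-1/12}$.

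The middle term of \eqref{eq:rate} comes from columns whose mass sits on a fraction $\omega$ of the sample. The estimator may spend its budget on such columns in order to fit the largest noise values. For $r=2$ and $R=\sigma=1$, this term is $\omega^{(s-2)/(2s-2)}$, which is polynomially larger than $\sqrt\theta$ for every finite $s$.

\subsection{Gaussian rates from a fixed number of moments}

In moderate dimension, Theorem \ref{thm:upper} also improves the right-hand side of \eqref{eq:OT}. For Gaussian data and $\sqrt{\ln d}\lesssim R\sqrt N/\sigma\lesssim d$, the minimax rate is
\begin{equation}\label{eq:gauss}
\sigma R\sqrt{\frac1N\ln\Big(e+\frac{d\sigma}{R\sqrt N}\Big)}+\frac{R^2}{N}\ln\Big(e+\frac dN\Big).
\end{equation}
For $R\asymp\sigma$ this is Tsybakov's rate of convex aggregation \cite{Tsy}. Least squares is known to attain rates of this form for bounded data (Lecu\'e \cite{Lec}), for sub-Gaussian data with any covariance (Bellec \cite{Bel}), and for isotropic designs with about $\ln d$ sub-Gaussian moments (Lecu\'e and Mendelson \cite{LM2}).

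We show that, for $r=3$, six moments for the covariates suffice, whatever the covariance. Corollary \ref{cor:gauss}(a) gives \eqref{eq:gauss} for noise uncorrelated with the covariates, under a small-ball condition. Corollary \ref{cor:gauss}(b) gives the rate of convex aggregation with neither of these two hypotheses. We know of no earlier result that gives these rates for $\ell_1$-constrained least squares with a number of moments independent of $d$.

The main tool is a self-normalized multiplier inequality, Lemma \ref{lem:round}. Its proof combines Catoni's influence function \cite{Cat} with a rounding version of Maurey's empirical method \cite{Pis}. Maurey's method is also the source of the sharp logarithm in \cite{Tsy,Lec,Bel}, and we localize through a quadratic offset as in \cite{LRS}. The additional point is to charge the rounding error quadratically on the moderate entries of a column and linearly on its large entries. The second charge can then be absorbed by the weights $\hw_j$.

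\begin{remark}
We mention some related work. Mendelson \cite{Men26} obtains Gaussian rates for general classes by a tournament procedure. It requires an $L^4$--$L^2$ equivalence on the class and prior knowledge of $L^2$ distances, and it is not claimed to be computationally feasible. Han and Wellner \cite{HW} study the effect of noise moments on least squares and the Lasso. Voltarelli and Oliveira \cite{VO} use standardized columns for inference under heavy tails, with a penalty inflated by a power of $N$. The use of spiky columns in our lower bounds follows the counterexamples to exact recovery of Lecu\'e and Mendelson \cite{LM1} and, for normalized columns, of Mendelson \cite{Men18}.
\end{remark}

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and quotes the results we use. Section \ref{sec:setup} introduces the assumptions and the error terms. The upper bounds are in Section \ref{sec:upper} and the lower bounds are in Section \ref{sec:lower}. Two standard arguments are left to the Appendix.

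\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We assume $d\ge2$ and write $x[j]$ for the coordinates of $x\in\re^d$. For a function $g$ of one observation, $\Pp g$ is its mean, $\Pn g$ is its sample mean and $\|g\|_{L^a}:=(\Pp|g|^a)^{1/a}$. We set
\[
\Sigma(h):=\Pp\ip{h}{\bx}^2,\qquad\Sn(h):=\Pn\ip{h}{\bx}^2 .
\]
Since $r\ge2$, Minkowski's inequality gives $\Sigma(h)\le\|\D h\|_1^2$ and $\Sn(h)\le\|\Dn h\|_1^2$.

The positive constants $c,c_0,C$, and those implicit in $\asymp$, depend only on the parameters $(r,q,s,K)$ of Assumption \ref{ass:mom}. They may also depend on $(u,p)$ when Assumption \ref{ass:ball} is in force. The values of $c$ and $C$ may change between occurrences.

\subsection{Results from the literature}

\begin{theorem}[Brugiapaglia, Dirksen, Jung and Rauhut {\cite[Theorem 1.1]{BDJR}}]\label{thm:BDJR}
There are absolute constants $a_0,a_1,a_2>0$ with the following property. Let $\bb\in\re^d$ be a random vector with $\|\bb\|_\infty\le T$, let $\mathcal T\subset\{h:\|h\|_1^2\le n\}$ and let $\varepsilon\in(0,a_0)$. If $N\ge a_1\varepsilon^{-2}nT^2\ln(ed)\ln^2(nT^2/\varepsilon)$, then with probability at least $1-2\exp(-\varepsilon^2N/(nT^2))$,
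\[
\sup_{h\in\mathcal T}|(\Pn-\Pp)\ip{h}{\bb}^2|\le a_2\,\varepsilon\Big(1+\sup_{h\in\mathcal T}\Pp\ip{h}{\bb}^2\Big).
\]
\end{theorem}

We also use four classical facts.
\begin{itemize}
\item[(F1)] (Vapnik--Chervonenkis \cite[Chapters 12--13]{DGL}.) If a class of sets has at most $S$ traces on any $N$ points, then $\prob\{\sup_A|\Pn A-\Pp A|>t\}\le8Se^{-Nt^2/32}$. Affine half-spaces of $\re^k$ have at most $(eN/(k+1))^{k+1}$ traces on $N>k$ points.
\item[(F2)] (von Bahr--Esseen \cite{vBE}, Fuk--Nagaev \cite{Nag}.) If $Y_i$ are i.i.d.\ and centered, with $\esp|Y_i|^m\le1$ for some $m>1$, then $\prob\{\sum_{i\le N}Y_i\ge t\}\le C_mNt^{-m}+e^{-c_mt^2/N}$ for $t>0$.
\item[(F3)] (Wendel \cite{Wen}.) The convex hull of $M$ i.i.d.\ points of $\re^n$ with a symmetric density misses the origin with probability $\prob\{\mathrm{Bin}(M-1,1/2)\le n-1\}$.
\item[(F4)] (Garnaev--Gluskin; see \cite[Chapter 10]{FR}.) If $N<d$, the kernel of any $N\times d$ matrix contains an $h$ with $\|h\|_1=1$ and $\|h\|_2^2\ge c\min\{1,\ln(ed/N)/N\}$.
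\end{itemize}

\section{Setup}\label{sec:setup}

\subsection{Assumptions on the data}

Throughout the paper, the exponents $r,q,s$ are finite and positive, and satisfy
\[
2\le r<q,\qquad\frac1q+\frac1s<\frac12 .
\]
The second condition ensures that the products $\epsilon\,\bx[j]$ have more than two moments.

\begin{assumption}[Moments]\label{ass:mom}
We have $y\in L^s$ and $0<\|\bx[j]\|_{L^q}\le K\|\bx[j]\|_{L^r}<\infty$ for every $j$.
\end{assumption}

This places no restriction on the dependence between the variables. The next condition does, and it is used only where stated.

\begin{assumption}[Small ball]\label{ass:ball}
There are $u,p\in(0,1]$ such that $\Pp\{|\ip{h}{\bx}|\ge u\sqrt{\Sigma(h)}\}\ge p$ for every $h\in\re^d$.
\end{assumption}

\subsection{The error terms}

Given $\delta\in(0,1)$, set
\[
L:=\ln\frac{ed}{\delta},\qquad\theta:=\frac LN,\qquad\omega:=\frac{\theta}{\ln(1/\theta)},\qquad\alpha:=2(K^q+4)\,\theta^{\min\{\frac12,\,1-\frac rq\}} .
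\]
We always assume $\theta\le c_0$, and we decrease $c_0$ whenever needed. In particular $\alpha\le1$, and $N$ is large. For $\sigma\ge0$ define
\begin{align*}
\ell(\sigma)&:=\ln\frac{e+d\min\{1,\sigma/(R\sqrt N)\}}{\delta},\qquad
\sG(\sigma):=\sigma R\sqrt{\frac{\ell(\sigma)}{N}},\qquad
\kappa:=\Big(1-\frac1r\Big)\frac{q-2}{q-1},\\
\sS(\sigma)&:=\min\left\{\sigma R\,\omega^{1-\frac1r-\frac1s},\ \sigma^{\frac{s}{s-1}}\big(R\,\omega^{1-\frac1r}\big)^{\frac{s-2}{s-1}}\right\}.
\end{align*}

To a deterministic vector $x_*$ we associate the noise $\epsilon:=y-\ip{x_*}{\bx}$ and the quantities
\begin{align*}
\hs&:=[(\Pp+\Pn)|\epsilon|^s]^{1/s},&\hV&:=(\|\Dn x_*\|_1-R)_+,\\
\lambda_*&:=\|\D^{-1}\Pp\epsilon\bx\|_\infty\le\|\epsilon\|_{L^2},&\Gamma&:=\big((1+\alpha)R\lambda_*-\ip{\Pp\epsilon\bx}{x_*}\big)_+ .
\end{align*}
If $x_*$ solves \eqref{eq:ideal} with radius $R_*$, first-order optimality gives $\ip{\Pp\epsilon\bx}{x_*}=R_*\lambda_*$. In that case
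\begin{equation}\label{eq:Gamma}
\Gamma=\lambda_*\big((1+\alpha)R-R_*\big)_+ .
\end{equation}

The scale $\omega$ arises from Chernoff's bound. For $0\le U\le1$ and $\lambda>0$,
\[
\prob\{N\Pn U\ge t\}\le\exp\{N(e^\lambda-1)\Pp U-\lambda t\}.
\]
Take $\lambda=1$, and then $\lambda=\gamma\ln(1/\theta)$ with $\gamma>0$. We find that each of the following conclusions fails with probability at most $e^{-4L}$:
\begin{equation}\label{eq:chern}
\Pp U\le\theta\ \Rightarrow\ \Pn U\le6\theta,\qquad\qquad\Pp U\le\theta^{1+\gamma}\ \Rightarrow\ \Pn U\le5\omega/\gamma .
\end{equation}
For union bounds, note that $de^{-4L}\le\delta/50$.

\section{Persistence results for the self-normalized Lasso}\label{sec:upper}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumption \ref{ass:mom} hold, let $R>0$ and $\delta\in(0,1)$, and suppose $\theta\le c_0$. Fix any $x_*$ with $\|\D x_*\|_1\le2R$.
\begin{itemize}
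\item[(i)] With probability at least $1-\delta$, every solution $\hx$ of \eqref{eq:saa} satisfies $\|\D\hx\|_1\le(1+\alpha)R$ and
\[
f(\hx)-f(x_*)\le C\left\{\sG(\hs)+\sS(\hs)+R^2\omega^\kappa+\lambda_*\hV+\hV^2\right\}.
\]
\item[(ii)] If Assumption \ref{ass:ball} also holds, the same is true with $R^2\omega^\kappa$ replaced by
\[
\frac{R^2}{N}\ln\Big(e+\frac dN\Big)+\Gamma .
\]
\end{itemize}
\end{theorem}

The term $\hV$ measures by how much $x_*$ violates the empirical constraint. It has a dimension-free bound.

\begin{proposition}[Proof in the Appendix]\label{prop:V}
Under Assumption \ref{ass:mom}, with probability at least $1-\delta$,
\[
\|\Dn x_*\|_1\le\Big(1+C\sqrt{\ln(e/\delta)/N}+C\delta^{-r/q}N^{r/q-1}\Big)\|\D x_*\|_1 .
\]
\end{proposition}

\begin{remark}
To recover \eqref{eq:OT}, take $r=3$, $s=6$, and let $x_*$ solve \eqref{eq:ideal} with radius $(1+\alpha')R$, where $\alpha\le\alpha'\le C\sqrt\theta$. Then $\Gamma=0$ by \eqref{eq:Gamma}, and $\sG(\hs)+\sS(\hs)\le2\hs R\sqrt\theta$. The condition $\delta\ge N^{1-q/6}$ is equivalent to $\delta^{-3/q}N^{3/q-1}\le N^{-1/2}$, so Proposition \ref{prop:V} gives $\hV\le CR\sqrt\theta$.
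\end{remark}

\begin{corollary}[Gaussian rates]\label{cor:gauss}
Let Assumption \ref{ass:mom} hold with $r=3$ and $q=6$, let $\ln d\le cN$, and let $x_*$ solve \eqref{eq:ideal}.
\begin{itemize}
\item[(a)] Suppose that $s=6$, $\|\epsilon\|_{L^6}\le\sigma$, $\Pp\epsilon\bx=0$ and Assumption \ref{ass:ball} holds. With probability at least $0.99$, $f(\hx)-f(x_*)$ is at most $C$ times \eqref{eq:gauss}.
\item[(b)] Suppose only that $s=5$ and $\|y\|_{L^5}\le R$. With probability at least $0.99$,
\[
f(\hx)-f(x_*)\le CR^2\sqrt{\ln(e+d/\sqrt N)/N}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Take $\delta=1/300$ in Theorem \ref{thm:upper}. By Proposition \ref{prop:V} and Markov's inequality, we may also assume $\hV\le CR/\sqrt N$ and $\hs\le C\|\epsilon\|_{L^s}$. Let $\ell_1:=\ln(e+d/N)$, so that $L\le C\ell_1+\ln N$. We claim that
\begin{equation}\label{eq:omega}
\omega\le C\ell_1/N .
\end{equation}
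If $\ell_1\ge\ln N$, this follows from $\omega\le\theta$. Otherwise $L\le C\ln N$, hence $\ln(1/\theta)\ge c\ln N$ and $N\omega\le C$.

In case (a), $\lambda_*=\Gamma=0$ and $\sS(\hs)\le C\sigma R\sqrt{\ell_1/N}$. Up to a constant, this is bounded by the first term of \eqref{eq:gauss} if $\sigma\ge R/\sqrt N$, and by the second otherwise. Now apply part (ii) of the theorem.

In case (b), $\|\epsilon\|_{L^5}\le(1+K)R$. The second entry in $\sS(\hs)$ is at most $CR^2\sqrt\omega$, and $\kappa=8/15>1/2$. Now apply part (i) and \eqref{eq:omega}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Rescaling the covariates, we may assume that $\D$ is the identity, so $\|\bx[j]\|_{L^q}\le K$. Split $\bx=\bb+\bz$ into a bulk and a spike part:
\[
T:=K\theta^{-1/q},\qquad\bb[j]:=\bx[j]\,\one\{|\bx[j]|\le T\},\qquad\bz:=\bx-\bb .
\]
As in \cite{OT}, we isolate a few events and then argue deterministically. The next four lemmas are proved in Section \ref{sec:lemmas}.

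\begin{lemma}\label{lem:col}
Let $\mathsf{Col}$ be the event that, for all $j$ and all $a\in[1,2]$,
\[
\hw_j\ge\frac1{1+\alpha},\qquad\Pn|\bb[j]|^q\le6K^q,\qquad(\Pn|\bz[j]|^a)^{1/a}\le C\omega^{\frac1a-\frac1r}\,\hw_j .
\]
Then $\prob(\mathsf{Col})\ge1-\delta/4$.
\end{lemma}

\begin{lemma}\label{lem:mult}
Fix $\eta\in(0,1)$. Let $\mathsf{Mult}$ be the event that, for all $h$ with $\|\Dn h\|_1\le2R$,
\[
(\Pn-\Pp)\,\epsilon\ip{h}{\bx}\le\eta\,(\Sigma+\Sn)(h)+C\eta^{-1}\{\sG(\hs)+\sS(\hs)\}.
\]
Then $\prob(\mathsf{Col}\setminus\mathsf{Mult})\le\delta/4$.
\end{lemma}

\begin{lemma}\label{lem:quad}
Let $\mathsf{Quad}$ be the event that $\Sn(h)\ge\frac34\Sigma(h)-C\omega^\kappa\|\Dn h\|_1^2$ for all $h$. Then $\prob(\mathsf{Col}\setminus\mathsf{Quad})\le\delta/4$.
\end{lemma}

\begin{lemma}\label{lem:ball}
Under Assumption \ref{ass:ball}, set $\phi:=u^2p/2$. Let $\mathsf{Ball}$ be the event that, for all $h$,
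\[
\Sn(h)\ge\phi\,\Sigma(h)-C\,\frac{\ln(e+d/N)}{N}\,\|\Dn h\|_1^2 .
\]
Then $\prob(\mathsf{Col}\setminus\mathsf{Ball})\le\delta/4$.
\end{lemma}

The theorem follows from these lemmas and the next statement.

\begin{quote}
\textbf{Claim.} The conclusions of (i) hold on $\mathsf{Col}\cap\mathsf{Mult}\cap\mathsf{Quad}$ with $\eta=1/20$. Those of (ii) hold on $\mathsf{Col}\cap\mathsf{Mult}\cap\mathsf{Ball}$ with $\eta=\phi/10$.
\end{quote}

On $\mathsf{Col}$, every $x$ satisfies $\|x\|_1\le(1+\alpha)\|\Dn x\|_1$. This gives the bound on $\|\D\hx\|_1$. Write $h:=\hx-x_*$ and $g:=\Pp\epsilon\bx$, so that
\[
\mathcal E:=f(\hx)-f(x_*)=\Sigma(h)-2\ip{g}{h}.
\]
Since $\|h\|_1\le4R$, we have $\mathcal E\le16R^2+8\lambda_*R$. This proves the Claim when $\hV>R$, so assume $\hV\le R$.

The point $x_0:=Rx_*/(R+\hV)$ is feasible for \eqref{eq:saa}. The vector $h_0:=x_0-x_*$ has $\|\Dn h_0\|_1=\hV$, and therefore
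\[
\Sn(h_0)\le\hV^2,\qquad\Sigma(h_0)\le4\hV^2,\qquad|\ip{g}{h_0}|\le2\lambda_*\hV .
\]
Optimality of $\hx$ in the direction of $x_0$ reads
\[
\Sn(h)\le\Pn\ip{h}{\bx}\ip{h_0}{\bx}+\ip{g}{h-h_0}+(\Pn-\Pp)\,\epsilon\ip{h-h_0}{\bx}.
\]
The first term on the right is at most $\eta\Sn(h)+\hV^2/\eta$. The event $\mathsf{Mult}$ applies to $h-h_0=\hx-x_0$, and $(\Sigma+\Sn)(h-h_0)\le2(\Sigma+\Sn)(h)+10\hV^2$. Hence
\begin{equation}\label{eq:basic}
(1-3\eta)\Sn(h)-2\eta\Sigma(h)\le\ip{g}{h}+C\mathsf M,\qquad\mathsf M:=\sG(\hs)+\sS(\hs)+\lambda_*\hV+\hV^2 .
\end{equation}
Note also that $\|\Dn h\|_1\le3R$.

For (i), insert $\mathsf{Quad}$ in \eqref{eq:basic}. As $\frac{17}{20}\cdot\frac34-\frac1{10}>\frac12$, we get $\mathcal E/2\le C(\mathsf M+R^2\omega^\kappa)$.

For (ii), insert $\mathsf{Ball}$. This gives $\frac\phi2\Sigma(h)\le\ip{g}{h}+C\mathsf M'$, where $\mathsf M':=\mathsf M+R^2\ln(e+d/N)/N$. Equivalently,
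\[
\frac\phi2\,\mathcal E\le(1-\phi)\ip{g}{h}+C\mathsf M' .
\]
Finally, $\ip{g}{h}\le\lambda_*\|\hx\|_1-\ip{g}{x_*}\le\Gamma$. This proves the Claim.\qed

\subsubsection{Proofs of the probabilistic lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:col}]
Fix $j$. Let $U:=|\bx[j]|^r$ and $\beta:=\min\{2,q/r\}$, so that $\Pp U=1$ and $\Pp U^\beta\le K^q$. Since $e^{-t}\le1-t+t^\beta$ for $t\ge0$, we have $\Pp e^{-\lambda U}\le\exp(-\lambda+K^q\lambda^\beta)$. Chernoff's method with $\lambda=\theta^{1/\beta}$ gives $\Pn U\ge1-\alpha/2$, except with probability $e^{-4L}$. Then $\hw_j\ge1-\alpha/2\ge1/(1+\alpha)$.

Next, let $\bar q:=(q+r)/2$, $T':=K\theta^{-1/\bar q}$ and $\gamma:=q/\bar q-1$. Apply \eqref{eq:chern} to $|\bb[j]|^q/T^q$ and to the indicators of $\{|\bx[j]|>T\}$ and $\{|\bx[j]|>T'\}$. Except with probability $3e^{-4L}$,
\[
\Pn|\bb[j]|^q\le6K^q,\qquad\Pn\{|\bx[j]|>T\}\le6\theta,\qquad\Pn\{|\bx[j]|>T'\}\le5\omega/\gamma .
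\]
Using H\"older's inequality on the entries that exceed $T'$, we obtain
\[
(\Pn|\bz[j]|^a)^{1/a}\le T'(6\theta)^{1/a}+(5\omega/\gamma)^{\frac1a-\frac1r}\hw_j .
\]
Because $\bar q>r$, we have $\theta^{1/a-1/\bar q}\le C\omega^{1/a-1/r}$. As $\hw_j\ge1/2$, the third property follows. A union bound over $j$ ends the proof.
\end{proof}

For Lemma \ref{lem:mult} we first treat bounded multipliers.

\begin{lemma}[Rounding inequality]\label{lem:round}
Let $\zeta$ be a function of $(\bx,y)$ with $|\zeta|\le\tau$. Let $\eta,\gamma,t>0$ and $\beta\ge1$. With probability at least $1-e^{-t}$, for all $h\in\re^d$,
\begin{align*}
(\Pn-\Pp)\,\zeta\ip{h}{\bx}\le{}&\eta\,(\Sigma+\Sn)(h)+\frac{4de^{-\beta}}{N}\min\Big\{\frac{\tau^2}{\eta},\frac{\|h\|_1}{\gamma}\Big\}\\
&+\sum_{j=1}^d|h[j]|\left\{\frac{\beta+t}{\gamma N}+\gamma\,\Pp\zeta^2\bx[j]^2+\gamma\,\Pn\zeta^2\bb[j]^2+2\,\Pn|\zeta\bz[j]|\right\}.
\end{align*}
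\end{lemma}

\begin{proof}
Let $\Psi(x):=\ln(1+x+x^2/2)$. With $z=1+x$,
\[
\Psi'(x)=\frac{2z}{1+z^2},\qquad\Psi''(x)=\frac{2(1-z^2)}{(1+z^2)^2}\ge-\frac14 .
\]
So $\Psi$ is $1$-Lipschitz and $\Psi(x)\ge x-x^2/8$.

For $v\in\re^d$ put $W_v:=\gamma\zeta\ip{v}{\bx}$. By independence,
\[
\esp\exp\{N\Pn\Psi(W_v)\}=(1+\Pp W_v+\tfrac12\Pp W_v^2)^N\le\exp\{N(\Pp W_v+\tfrac12\Pp W_v^2)\}.
\]
Moreover,
\[
\sum_{v\in\mathbb Z^d\setminus\{0\}}e^{-(\beta+t)\|v\|_1}\le e^{-t}\Big(1+\frac{2e^{-\beta}}{1-e^{-\beta}}\Big)^d\le e^{-t}\exp(4de^{-\beta}).
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:lattice}
\forall v\in\mathbb Z^d:\quad\Pn\Psi(W_v)\le\Pp W_v+\frac12\Pp W_v^2+\frac{(\beta+t)\|v\|_1+4de^{-\beta}\one\{v\ne0\}}{N}.
\end{equation}

Fix a sample satisfying \eqref{eq:lattice} and a vector $h$. Set $\lambda:=\eta/\tau^2$ and $a:=\lambda h/\gamma$. Round each $a[j]$ independently to a neighboring integer $v[j]$, in such a way that $\esp_vv=a$. Then
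\[
\esp_v|v[j]|=|a[j]|,\qquad\esp_v(v[j]-a[j])^2\le|a[j]|,\qquad\esp_v|v[j]-a[j]|\le2|a[j]| .
\]
Write $W_v=W_a+\gamma\zeta\ip{v-a}{\bb}+\gamma\zeta\ip{v-a}{\bz}$. Remove the last summand by the Lipschitz property, and apply the quadratic lower bound for $\Psi$ to what remains. At each sample point this yields
\[
\esp_v\Psi(W_v)\ge W_a-\frac{W_a^2}{8}-\sum_j|a[j]|\Big\{\frac{\gamma^2}{8}\zeta^2\bb[j]^2+2\gamma|\zeta\bz[j]|\Big\}.
\]
For the right-hand side of \eqref{eq:lattice}, we have $\esp_v\Pp W_v=\Pp W_a$ and
\[
\esp_v\Pp W_v^2\le\Pp W_a^2+\gamma^2\sum_j|a[j]|\,\Pp\zeta^2\bx[j]^2,\qquad\esp_v\one\{v\neq0\}\le\min\{1,\|a\|_1\}.
\]
Now average \eqref{eq:lattice} over $v$ and divide by $\lambda$. The lemma follows because $W_a=\lambda\zeta\ip{h}{\bx}$ and $W_a^2/\lambda\le\eta\ip{h}{\bx}^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
We may assume $\sigma_0:=\|\epsilon\|_{L^s}>0$. By Markov's inequality, $\sigma_0\le\hs\le(9/\delta)^{1/s}\sigma_0$ with probability at least $1-\delta/8$. In that case $\hs\le\sigma\le2\hs$ for some $\sigma$ in a deterministic set of at most $9/\delta$ numbers of the form $2^i\sigma_0$.

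\emph{Step 1: slicing the noise.} Let $s_0:=2q/(q-2)<s$ and $\nu:=s/s_0-1>0$. For each $\sigma$ in the above set, write $\ell=\ell(\sigma)$ and define
\[
\tau_m:=2^m\sigma,\qquad\epsilon_m:=\epsilon\,\one\{|\epsilon|\le\tau_m\},\qquad\zeta_m:=\epsilon_m-\epsilon_{m-1}\qquad(m\ge0,\ \epsilon_{-1}:=0).
\]
Apply Lemma \ref{lem:round} to $\zeta_m$ with parameters $\tau_m$ and
\[
\eta_m:=2^{-m-2}\eta,\qquad\beta_m:=\ell+3m,\qquad t_m:=2\ln(1/\delta)+m+5,\qquad\gamma_m:=\frac{2^{\nu m}}{\sigma}\sqrt{\frac\ell N}.
\]
The total probability of failure is at most $(9/\delta)\sum_me^{-t_m}\le\delta/8$. From now on, suppose that all these inequalities and $\mathsf{Col}$ hold. Choose $\sigma\in[\hs,2\hs]$ in the set, and let $\|\Dn h\|_1\le2R$, so that $\|h\|_1\le4R$.

\emph{Step 2: summing the slices.} Under both $\Pp$ and $\Pn$, the $L^s$ norm of $\epsilon$ is at most $\sigma$. Since $|\zeta_m|^{s_0}\le\tau_{m-1}^{s_0-s}|\epsilon|^s$ for $m\ge1$, the $L^{s_0}$ norm of $\zeta_m$ is at most $2^{-\nu(m-1)}\sigma$ for all $m\ge0$. H\"older's inequality then gives
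\[
\Pp\zeta_m^2\bx[j]^2+\Pn\zeta_m^2\bb[j]^2\le C4^{-\nu m}\sigma^2 .
\]
Also $\beta_m+t_m\le6(m+1)\ell$. So the first three terms in the braces of Lemma \ref{lem:round} add up to at most $C(m+1)2^{-\nu m}\sigma\sqrt{\ell/N}$. After summing over $j$ and $m$, they contribute at most $C\sG(\sigma)$.

Consider next the term containing the minimum. If $\sigma\le R\sqrt N$, then $de^{-\ell}\le R\sqrt N/\sigma$, and this term is at most $16\eta^{-1}(8/e^3)^m\sigma R/\sqrt N$. If $\sigma>R\sqrt N$, then $de^{-\ell}\le1$, and it is at most $16R/(\gamma_mN)\le16\cdot2^{-\nu m}\sigma R/\sqrt N$. Both bounds are summable in $m$. Hence, for every $M\ge0$,
\begin{equation}\label{eq:partial}
(\Pn-\Pp)\,\epsilon_M\ip{h}{\bx}\le\frac\eta2(\Sigma+\Sn)(h)+\frac C\eta\,\sG(\sigma)+2\sum_j|h[j]|\,\Pn|\epsilon_M\bz[j]| .
\end{equation}

\emph{Step 3: the spikes.} By H\"older's inequality and $\mathsf{Col}$ with $a=s/(s-1)$, the last sum in \eqref{eq:partial} is at most $C\sigma R\,\omega^{1-1/r-1/s}$. Letting $M\to\infty$ gives the desired inequality with the first entry of $\sS(\sigma)$.

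By $\mathsf{Col}$ with $a=1$, the same sum is at most $C\tau_MB$, where $B:=R\,\omega^{1-1/r}$. For the rest of the noise, Young's inequality gives
\[
(\Pn-\Pp)(\epsilon-\epsilon_M)\ip{h}{\bx}\le\frac\eta2(\Sigma+\Sn)(h)+\frac{\sigma^s\tau_M^{2-s}}{2\eta}.
\]
If $B\le\sigma$, choose $M$ with $2^M\le(\sigma/B)^{1/(s-1)}<2^{M+1}$. Then
\[
\tau_MB+\sigma^s\tau_M^{2-s}\le C\sigma^{\frac s{s-1}}B^{\frac{s-2}{s-1}},
\]
which is $C$ times the second entry of $\sS(\sigma)$. If $B>\sigma$, that entry exceeds $\sigma^2$, and it suffices to apply Young's inequality to the whole of $\epsilon$.

To conclude, note that $\sG(\sigma)+\sS(\sigma)\le4\{\sG(\hs)+\sS(\hs)\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
We apply Theorem \ref{thm:BDJR} to $\bb$. Fix an absolute $\varepsilon<a_0$ with $2a_2\varepsilon\le1/10$. Define $n$ by $nT^2=c/(\theta\ln^2(1/\theta))$, and take
\[
\mathcal T:=\{h:\|h\|_1^2\le n,\ \Pp\ip{h}{\bb}^2\le1\}.
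\]
For small $c$ and $c_0$ we have $e\le nT^2/\varepsilon\le1/\theta$, the condition on $N$ holds, and the probability of failure is at most $2e^{-4L}$. By homogeneity, for all $h$,
\[
\Pn\ip{h}{\bb}^2\ge\tfrac9{10}\Pp\ip{h}{\bb}^2-C\theta^{1-2/q}\ln^2(1/\theta)\|h\|_1^2 .
\]
Since $\Pp\bz[j]^2\le K^qT^{2-q}=K^2\theta^{1-2/q}$, we also have
\[
\Pp\ip{h}{\bb}^2\ge\tfrac9{10}\Sigma(h)-9\,\Pp\ip{h}{\bz}^2\ge\tfrac9{10}\Sigma(h)-9K^2\theta^{1-2/q}\|h\|_1^2 .
\]

It remains to show that the spikes cannot cancel the bulk. For real $b,z$ and $M>0$,
\[
(b+z)^2\ge b^2-2M|z|-M^{2-q}|b|^q,
\]
as one checks separately for $|b|\le M$ and $|b|>M$. Suppose $\mathsf{Col}$ holds and $\|\Dn h\|_1=1$, so that $\|h\|_1\le2$. By Minkowski's inequality, $\Pn|\ip{h}{\bz}|\le C\omega^{1-1/r}$ and $\Pn|\ip{h}{\bb}|^q\le C$. The choice $M=\omega^{-(1-1/r)/(q-1)}$ therefore gives
\[
\Sn(h)\ge\Pn\ip{h}{\bb}^2-C\omega^\kappa .
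\]
Finally, $r<q$ implies $\kappa<1-2/q$, so $\theta^{1-2/q}\ln^2(1/\theta)\le C\omega^\kappa$. Combining the three lower bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
This is the argument of \cite{LM1,Oli} that is used in \cite{OT}, with a larger sparsity level. Let $k:=\lfloor cN/\ln(e+d/N)\rfloor\ge1$. Consider the sets $\{|\ip{v}{\cdot}|\ge t\}$, where $v$ has at most $k$ nonzero entries. At most $(e(d+k)/k)^k$ supports need to be considered, and each set is a union of two half-spaces. By (F1), the logarithm of the number of traces on $N$ points is at most
\[
5k\ln(eN/k)+k\ln(e+d/N),
\]
which is at most $p^2N/256$ if $c$ is small. By (F1) with $t=p/2$ and Assumption \ref{ass:ball}, we have $\Sn(v)\ge\phi\Sigma(v)$ for all such $v$, except with probability $8e^{-p^2N/256}\le\delta/4$.

Now let $\mathsf{Col}$ hold and $\|\Dn h\|_1=1$. Draw $j$ with probability $\hw_j|h[j]|$, and multiply the $j$-th basis vector by $\mathrm{sign}(h[j])/\hw_j$. Let $v$ be the average of $k$ independent copies of this vector. Then $\esp_vv=h$ and, since $\Pn\bx[j]^2\le\hw_j^2$,
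\[
\Sn(h)+1/k\ge\esp_v\Sn(v)\ge\phi\,\esp_v\Sigma(v)\ge\phi\,\Sigma(h).\qedhere
\]
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

In this section $\theta$ and $\omega$ are defined with $\delta=1/4$, and constants depend only on $(r,q,s)$. We call $\Pp$ a \emph{linear model} with parameters $(R,\sigma)$ if $y=\ip{x_*}{\bx}+\epsilon$, where $\|\D x_*\|_1\le R$ and $\epsilon$ is symmetric, independent of $\bx$, and has $\|\epsilon\|_{L^s}\le\sigma$. In such a model $f(x)-f(x_*)=\Sigma(x-x_*)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are $K,u,p,c,c_0>0$ such that the following holds whenever $d\ge N^{4q+12}$, $\theta\le c_0$, $R>0$ and $\sigma\ge0$.
\begin{itemize}
\item[(i)] There is a linear model with parameters $(R,\sigma)$, satisfying Assumption \ref{ass:mom}, in which with probability at least $3/4$ some solution of \eqref{eq:saa} has
\[
f(\hx)-f(x_*)\ge c\min\big\{R^2,\ \sigma R\sqrt\theta+\sS(\sigma)+R^2\omega^\kappa\big\}.
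\]
\item[(ii)] If $R^2\omega^\kappa$ is replaced by $R^2\theta$, the model can be chosen to satisfy Assumption \ref{ass:ball} as well.
\end{itemize}
\end{theorem}

Let us deduce \eqref{eq:rate}. Suppose $q\ge2r$, let $x_*$ solve \eqref{eq:ideal}, and let $\|\epsilon\|_{L^s}\le\sigma$. At fixed confidence, $\hs\le C\sigma$ and $\hV\le CR/\sqrt N$, while $\Gamma\le C\sigma R\sqrt\theta$ by \eqref{eq:Gamma}. So Theorem \ref{thm:upper} bounds the excess risk by a multiple of \eqref{eq:rate}. Theorem \ref{thm:lower} gives the reverse inequality when $K$ is large enough and $u,p$ are small enough. The worst case is taken over laws and over solutions of \eqref{eq:saa}.

We do not claim that $\sS$ and $R^2\omega^\kappa$ are sharp for smaller $d$. For the term $\sG$, the following standard minimax bound covers moderate dimensions too.

\begin{proposition}[Proof in the Appendix]\label{prop:fano}
Suppose $a:=R\sqrt N/\sigma$ satisfies $\sqrt{\ln(ed)}\le a\le cd$. For every estimator there is a linear model with parameters $(R,\sigma)$, standard Gaussian $\bx$ and Gaussian $\epsilon$, in which the excess risk is at least $c\,\sigma R\sqrt{\ln(e+d/a)/N}$ with probability at least $3/4$.
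\end{proposition}

\begin{remark}[Moment thresholds]
Under Assumptions \ref{ass:mom} and \ref{ass:ball}, a bound $C(\sigma R\sqrt\theta+R^2\theta)$ at confidence $0.9$ holds for all $N,d,R$ with $\theta\le c_0$ exactly when
\[
1/r+1/s\le1/2\qquad\text{and}\qquad q\ge2r .
\]
Sufficiency follows from the discussion above.

If $1/r+1/s>1/2$, take $\sigma=1$ and $R=\theta^b$ with $b$ slightly below $1/2$. Then $R^2$ and both entries of $\sS$ exceed $R\sqrt\theta$ by a power of $1/\theta$. For the second entry, this uses $(\frac12-\frac1r)(s-2)<1$. So Theorem \ref{thm:lower}(ii) contradicts the bound.

For the condition on $q$, let $\delta\le1/8$ and $\pi:=2\delta/N$. Let $\bx[1]$ be symmetric, with modulus $\pi^{-1/q}$ with probability $\pi$ and modulus $1$ otherwise. Let the other covariates be independent signs, and let $y=R\,\bx[1]/w_1$. With probability at least $\delta$ the large value is sampled, and then $(\hw_1/w_1)^r\ge1+c\,\delta^{-r/q}N^{r/q-1}$. Every feasible point has $x[1]\le R/\hw_1$, so its excess risk is at least
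\[
cR^2\min\{1,\delta^{-r/q}N^{r/q-1}\}^2 .
\]
For $q<2r$ this is much larger than $R^2/N$. The example also shows that $\hV^2$ cannot be removed from Theorem \ref{thm:upper}.
\end{remark}

\subsection{Preliminaries}

Set
\[
k:=\Big\lfloor\frac{\ln d}{(4q+12)\ln(1/\theta)}\Big\rfloor,\qquad H:=(N/k)^{1/r},\qquad\mu:=\frac{kH}{N}=(k/N)^{1-1/r}.
\]
Since $1/\theta\le N$, we have $k\ge1$. Hence $k/N\asymp\omega$, $\theta^2\le k/N\le\theta$ and $\mu\asymp\omega^{1-1/r}$.

Our models are built from the following independent variables.
\begin{itemize}
\item The \emph{decoys} $\bx[3],\dots,\bx[d]$. Each equals $H$ or $-H$ with probability $H^{-q}/2$ apiece, and is otherwise uniform on $[-1,1]$.
\item Two uniform signs $\zeta$ and $\zeta'$.
\item A symmetric variable $\chi\in\{0,\pm1\}$ with $\Pp|\chi|=\pi$, where $\pi\in[100k/N,1]$.
\end{itemize}
The next lemma says that the decoys reproduce $\chi$ on the sample at a small $\ell_1$ cost.

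\begin{lemma}\label{lem:decoy}
With probability at least $3/4$, all of the following hold.
\begin{itemize}
\item[(a)] $\pi/2\le\Pn|\chi|\le2\pi$.
\item[(b)] Some $v$ supported on the decoys has $\|\Dn v\|_1\le8\pi/\mu$ and $\ip{v}{\bx}=\chi$ at every sample point.
\item[(c)] $|\Pn\chi\zeta|+|\Pn\chi\zeta'|\le C\sqrt{\pi\theta}$, and $|\Pn\chi\bx[j]|\le C(\mu+\sqrt{\pi\theta})\,\hw_j$ for all $j\ge3$.
\end{itemize}
\end{lemma}

\begin{proof}
By Chebyshev's inequality, (a) fails with probability at most $0.04$. Condition on sample values $\chi_1,\dots,\chi_N$ satisfying (a). Split $\{i:\chi_i\ne0\}$ into at most $4N\pi/k$ nonempty blocks of size at most $k$.

Say that a decoy \emph{matches} a block $I$ if it equals $H\chi_i$ for $i\in I$ and lies in $[-1,1]$ for $i\notin I$. Since $NH^{-q}\le k$ and $H^q\le\theta^{-q}$, this has probability at least
\[
(H^{-q}/2)^k(1-H^{-q})^N\ge\theta^{qk}e^{-3k}\ge\theta^{(q+3)k}\ge d^{-1/4}.
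\]
The expected number of matches exceeds $8N$. So there are at least $4N$ of them, except with probability $e^{-N}$.

Given which decoys match, their restrictions to the complement of $I$ are independent and uniform on a cube of dimension less than $N$. By (F3) and Hoeffding's inequality, their convex hull contains $0$, except with probability $e^{-N/2}$. The vector $(H\chi_i\one\{i\in I\})_{i\le N}$ is then a convex combination of matching columns. Each of these has $\hw_j^r\le1+kH^r/N=2$. Dividing by $H$ and adding over the blocks, we obtain $v$ with
\[
\|\Dn v\|_1\le\frac{4N\pi}{k}\cdot\frac2H=\frac{8\pi}\mu .
\]
Thus (b) fails with probability at most $2Ne^{-N/2}$.

For (c), \eqref{eq:chern} with $\gamma=q/r-1$ shows that each decoy takes the values $\pm H$ at most $Ck$ times. These entries contribute at most $C\mu$ to $|\Pn\chi\bx[j]|$. By Hoeffding's inequality, the other entries contribute at most $C\sqrt{\pi\theta}$, and the same bound holds for $\zeta$ and $\zeta'$. Hoeffding's inequality also gives $\Pn\{|\bx[j]|\ge1/2\}\ge1/4$, so $\hw_j\ge1/8$. For small $c_0$, these statements fail with total probability at most $4de^{-4L}\le0.02$.
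\end{proof}

In the models used for part (ii), each linear form is a combination of independent symmetric variables whose $L^q$ and $L^2$ norms are comparable. By the inequalities of Khintchine and Minkowski, $\|\ip{h}{\bx}\|_{L^q}\le C\|\ip{h}{\bx}\|_{L^2}$ for all $h$. This gives Assumption \ref{ass:mom}, and the Paley--Zygmund inequality gives Assumption \ref{ass:ball}.

\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to find one model for each term. Decreasing $\sigma$ if necessary, we may assume $\sigma R\sqrt\theta+\sS(\sigma)\le R^2$.

\paragraph{The term $R^2\theta$.} Let the covariates be independent signs and let $y=0$. Then $\Dn$ is the identity, and $Rh$ solves \eqref{eq:saa} for $h$ as in (F4). Its excess risk is $R^2\|h\|_2^2\ge cR^2\theta$.

\paragraph{The term $\sigma R\sqrt\theta$.} We may assume that it exceeds $R^2\theta$. Then $\sqrt L\le R\sqrt N/\sigma\le N$, and Proposition \ref{prop:fano} applies, with a logarithm of order $\ln d$.

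\paragraph{The term $R^2\omega^\kappa$.} This term is needed only in (i). Take $\pi:=(\mu/4)^{q/(q-1)}$. Since $r<q$, we have $\pi\ge100k/N$ for small $c_0$. Add to the decoys the variables
\[
\bx[1]:=\zeta+\pi^{-1/q}\chi,\qquad\bx[2]:=-\zeta+\pi^{-1/q}\chi,\qquad y:=\frac R4(\bx[1]+\bx[2])=\frac R2\pi^{-1/q}\chi .
\]
The two new covariates have $L^2$ norm at least $1$ and $L^q$ norm at most $2$. So this is a noiseless linear model satisfying Assumption \ref{ass:mom}.

With $v$ from Lemma \ref{lem:decoy}, the vector $\hx:=\frac R2\pi^{-1/q}v$ has zero empirical risk, and $\|\Dn\hx\|_1\le4R\pi^{1-1/q}/\mu=R$. It therefore solves \eqref{eq:saa}. The decoys are centered and independent of $y$, so its excess risk is at least
\[
\Pp y^2=R^2\pi^{1-2/q}/4\ge cR^2\omega^\kappa .
\]

\paragraph{The term $\sS(\sigma)$.} We choose a large constant $C_1$, then a large $C_2$ and a small $c_1\le1$. By the first case, we may assume $\sS(\sigma)\ge C_2R^2\theta$. Set
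\[
\pi:=\max\Big\{\frac{100k}{N},\Big(\frac{C_1R\mu}{\sigma}\Big)^{\frac s{s-1}}\Big\},\qquad\tau:=\sigma\pi^{-1/s},\qquad\Delta:=R\tau\mu .
\]
Then $\Delta\asymp\sS(\sigma)$, with constants that depend on $C_1$.

We have $\pi\le1$. Indeed, $\sigma<C_1R\mu$ would give $\sS(\sigma)\le CC_1^2R^2\mu^2\le CC_1^2R^2\theta$, which is excluded for large $C_2$. By definition $\tau\pi\ge C_1R\mu$, and so $\tau^2\pi\ge C_1\Delta\ge C_1^2R^2\theta$ for large $C_2$. Consequently
\begin{equation}\label{eq:small}
R(\mu+\sqrt{\pi\theta})\le2\tau\pi/C_1 .
\end{equation}

Let $\rho:=c_1\sqrt\Delta/R$, which is at most $1/2$ for small $c_1$. Add to the decoys the variables
\[
\bx[1]:=\zeta+\rho\zeta',\qquad\bx[2]:=-\zeta+\rho\zeta',\qquad y:=\frac R4(\bx[1]+\bx[2])+\tau\chi=\frac{R\rho}{2}\zeta'+\tau\chi .
\]
The two new covariates have modulus in $[1/2,3/2]$, so this is a linear model with parameters $(R,\sigma)$.

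Work on the event of Lemma \ref{lem:decoy}. Let $\hx$ be any solution of \eqref{eq:saa}, with residual $\widehat\epsilon:=y-\ip{\hx}{\bx}$. The KKT conditions provide $\widehat\lambda\ge0$ such that
\[
|\Pn\widehat\epsilon\,\bx[j]|\le\widehat\lambda\hw_j\ \text{ for all }j,\qquad\Pn\widehat\epsilon\,\bx[j]=\widehat\lambda\hw_j\ \text{ if }\hx[j]>0 .
\]
We show that $\widehat\lambda$ is too large for both $\hx[1]$ and $\hx[2]$ to be positive. By (a), (c) and \eqref{eq:small}, for large $C_1$,
\[
\Pn\widehat\epsilon\chi\ge\frac{\tau\pi}{2}-CR(\mu+\sqrt{\pi\theta})\ge\frac{\tau\pi}{4}.
\]
By (b), $\Pn\widehat\epsilon\chi=\Pn\widehat\epsilon\ip{v}{\bx}\le8\pi\widehat\lambda/\mu$. Therefore
\begin{equation}\label{eq:lambda}
\widehat\lambda\ge\frac{\tau\mu}{32}=\frac{\Delta}{32R}.
\end{equation}

Next we claim that $\Pn|\widehat\epsilon|\le C_3\sqrt\Delta$, with $C_3$ independent of $c_1$. Recall that $R\rho\le\sqrt\Delta$. There are two cases, according to the maximum that defines $\pi$.
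\begin{itemize}
\item Suppose $\tau\pi=C_1R\mu$, so that $\tau^2\pi=C_1\Delta$. Comparing $\hx$ with $0$ gives $\Pn\widehat\epsilon^{\,2}\le\Pn y^2\le(1+4C_1)\Delta$.
\item Suppose $\pi=100k/N$, so that $\pi\le\pi^{1-1/r}\le100\mu$. Then $\Pn|y|\le\sqrt\Delta+200\Delta/R\le C\sqrt\Delta$, because $\Delta\le CR^2$. Optimality in the direction of $0$ and H\"older's inequality give
\[
\Sn(\hx)\le\Pn y\ip{\hx}{\bx}\le\sqrt{\Delta\,\Sn(\hx)}+\tau(2\pi)^{1-1/r}R\le\sqrt{\Delta\,\Sn(\hx)}+200\Delta .
\]
Hence $\Sn(\hx)\le C\Delta$, and the claim follows.
\end{itemize}

If $\hx[1]$ and $\hx[2]$ were both positive, we would have
\[
\widehat\lambda\le\widehat\lambda(\hw_1+\hw_2)=2\rho\,\Pn\widehat\epsilon\zeta'\le2c_1C_3\Delta/R .
\]
This contradicts \eqref{eq:lambda} when $c_1<1/(64C_3)$. So $h:=\hx-x_*$ has $\max\{|h[1]|,|h[2]|\}\ge R/4$, and
\[
\Sigma(h)\ge(h[1]-h[2])^2+\rho^2(h[1]+h[2])^2\ge2\rho^2(h[1]^2+h[2]^2)\ge\frac{c_1^2\Delta}{8}.
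\]
Since $\Delta\asymp\sS(\sigma)$, the proof is complete.\qed

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:V}]
We use the convexity step from the proof of \cite[Theorem 3]{OT}. Assume that $\D$ is the identity and $\|x_*\|_1=1$. By Jensen's inequality,
\[
\|\Dn x_*\|_1^r\le\Pn U,\qquad\text{where }U:=\sum_j|x_*[j]|\,|\bx[j]|^r .
\]
Here $\Pp U=1$ and $\|U\|_{L^{q/r}}\le K^r$. Apply (F2) to $(U-1)/(2K^r)$, with $m=q/r$ and $t=C\sqrt{N\ln(e/\delta)}+C(N/\delta)^{r/q}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fano}]
This is the usual argument, as in \cite{Tsy}. Let $l:=\ln(e+d/a)\le a^2$ and $m:=\lceil a/\sqrt l\rceil\le2a/\sqrt l$. The Varshamov--Gilbert lemma \cite[Lemma 4.10]{Mas} provides $M$ binary vectors with $m$ ones each and pairwise Hamming distances at least $m/2$, where $\ln M\ge c'ml$ for an absolute $c'>0$.

Multiply these vectors by $c_1R/m$ and use them as values of $x_*$, with Gaussian noise of $L^s$ norm $\sigma$. For small $c_1$ they satisfy $\|\D x_*\|_1\le R$. Their squared distances lie between $c_1^2R^2/(2m)$ and $2c_1^2R^2/m$. The Kullback--Leibler divergences between the laws of the samples are thus at most $Cc_1^2a^2/m\le Cc_1^2ml$, which is at most $\frac18\ln M$ for small $c_1$. Also $\ln M\ge8\ln2$ when $d/a$ is large enough.

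By Fano's inequality, for one of these values of $x_*$ the estimator has squared error at least $c_1^2R^2/(8m)\ge c\,\sigma R\sqrt{l/N}$ with probability at least $3/4$.
\end{proof}

\end{document}
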